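\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ $\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\osc}{osc}

\title{A Fredholm alternative for backward stochastic Fredholm--Volterra equations with random coefficients of vanishing oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
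\maketitle

\begin{abstract}
This paper proves a Fredholm alternative for linear backward stochastic Fredholm--Volterra integral equations (BSFVIEs), whose integral terms are in general not compact. If the operator of the equation is semi-Fredholm on square integrable adapted processes, then its index is zero. In particular, existence for all data implies uniqueness, and an a priori estimate implies existence. The dimensions and the finite horizon are arbitrary, square integrable singularities of the kernels are allowed, and no symmetry, monotonicity or smallness is assumed. The coefficients may be random, provided they have vanishing oscillation when the noise is resampled on short intervals. The theorem covers linear coupled forward-backward stochastic Volterra integral equations (FBSVIEs) with terminal terms, and linear quadratic integral games. As an application, nonlinear fully coupled forward-backward stochastic differential equations (FBSDEs) and nonlinear BSFVIEs are uniquely solvable as soon as they satisfy the standard stability estimate, if their coefficients have bounded derivatives that are uniformly continuous in the Brownian path and on bounded sets of the unknowns. An example shows that these conclusions can fail for merely bounded measurable random coefficients.

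\par\textit{Keywords:} Fredholm alternative, backward stochastic Fredholm--Volterra integral equations, coupled forward-backward equations, random coefficients, stochastic integral games
\end{abstract}

\section{Introduction}

Coupled forward-backward equations are the optimality systems of stochastic control problems and games. In the differential case they are usually solved by contraction on a short interval \cite{A}, by decoupling \cite{MPY,MWZZ}, or by continuation \cite{HP,PW,Y97}. Much less is known for Volterra dynamics. Wang and Shi \cite{WS}, building on Chen and Yong \cite{CY} and on the M-solutions of Yong \cite{Y08}, reduced a zero-sum linear quadratic integral game to a coupled FBSVIE. In a special case they reduced it further to an equation of the form
\begin{equation}\label{main}
\begin{split}
R(t)u(t)&+E_t\int_0^TK(t,s)u(s)\,ds+\sum_{j=1}^d\int_0^tB_j(t,s)u(s)\,dW_j(s)\\
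&+\sum_{j=1}^d\int_t^TC_j(s,t)^{\top}\pi_j(s,t)\,ds=f(t).
\end{split}
\end{equation}
Here $E_t$ is conditional expectation at time $t$, the unknown $u$ is adapted, and $\pi$ is determined by
\begin{equation}\label{pi}
u(s)=Eu(s)+\sum_{j=1}^d\int_0^s\pi_j(s,t)\,dW_j(t).
\end{equation}
They called (\ref{main}) a BSFVIE, and left open its solvability and that of their general FBSVIE; see (36) and (32) in \cite{WS}.

The basic fact about a classical Fredholm equation of the second kind is that the number of solvability conditions equals the dimension of the space of homogeneous solutions. We ask whether this is true for (\ref{main}). The classical proof uses compactness, which is lost on spaces of adapted processes.

Our main result, Theorem \ref{thm:main}, answers the question for random coefficients of vanishing oscillation (Definition \ref{def:vo}). This class contains all bounded deterministic coefficients, and bounded uniformly continuous functionals of the Brownian path or of a diffusion with Lipschitz drift and bounded Lipschitz volatility. If the operator in (\ref{main}) has closed range, and either its kernel or its cokernel is finite dimensional, then the two have the same dimension. In particular,
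\[
\text{existence for all }f\ \Longleftrightarrow\ \|u\|\le N\|f\|\text{ for all solutions}\ \Longleftrightarrow\ \text{well-posedness}.
\]
We also characterize the Fredholm property by a pointwise lower bound on an operator-valued symbol. The alternative extends to the FBSVIE of \cite{WS}, with its terminal term, and to nonzero-sum games.

It has a nonlinear counterpart as well. Consider a fully coupled FBSDE in any dimension, with $Z$ allowed in the forward diffusion. If its coefficients are continuously differentiable in the sense of (H3) below, then the usual $L^2$ stability estimate alone implies existence. The same holds for nonlinear BSFVIEs.

Some condition on the randomness is needed. We construct a linear FBSDE, with scalar noise, deterministic running coefficients and bounded terminal weights, which satisfies the stability estimate and yet has no solution for some data. When its two terminal weights are interchanged, it has infinitely many solutions for all data.

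Let us relate this to earlier work. Yong gave determinant criteria for classes of linear FBSDEs with constant coefficients \cite{Y99}, and sufficient conditions for random coefficients \cite{Y06}. The results closest to ours in spirit also derive existence from estimates. The method of continuation \cite{HP,PW,Y97} needs an estimate along a whole path of equations that starts at a solvable one. Ma, Wu, Zhang and Zhang \cite{MWZZ} treat one-dimensional equations by bounding the Lipschitz constant of a decoupling field at all times. We use the estimate for one equation on one interval, and a decoupling field need not exist (Remark \ref{rem:conj}).

For integral equations, Abi Jaber, Neuman and Vo\ss\ \cite{ANV} solve (\ref{main}) semi-explicitly when $B=C=0$, the kernel is deterministic, and the truncated Fredholm operators are invertible. Linear quadratic Volterra control has been studied through stochastic Fredholm equations \cite{W18} and Riccati--Volterra equations \cite{HW}. Coupled FBSVIEs are solved in \cite{WYZ} given a regular classical solution of a path-dependent PDE, and deterministic coupled Volterra systems are treated in \cite{LWY}. We know of no earlier Fredholm alternative for fully coupled systems with random coefficients, even for FBSDEs.

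The proof propagates the index backwards from $T$. Invertibility cannot be propagated, because a well-posed equation may be singular on a subinterval $[t,T]$. We show that the equation on $[t,T]$ becomes uniformly invertible after it is bordered by finitely many rows and columns. This bordered operator is the symbol. We use it to eliminate the future. What remains on a short interval is, up to finite rank and a small error, multiplication by a square matrix, and this has index zero.

Several tools are borrowed. Bordering is the method of Grushin problems \cite{SZ}. The use of vanishing mean oscillation in index theory goes back to Sarason \cite{Sa}. The higher integrability argument is that of Meyers \cite{Me}. Lemma \ref{lem:mult} is a continuous-time version of a multiplier estimate for operator-valued dyadic BMO \cite{BP}, proved by the usual atomic decomposition. The passage to nonlinear equations uses Ekeland's approach to inverse function theorems \cite{Ek}.

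Section 2 contains the assumptions and preliminary facts. Section 3 studies the symbol, and Section 4 proves the alternative. Section 5 treats games, nonlinear equations and the counterexample.

\section{Problem formulation and preliminary}

Let $\Omega$ be the space of continuous paths $[0,T]\to\R^d$ starting at $0$, with the supremum norm and Wiener measure. Let $W$ be the canonical process and $(\F_t)$ its augmented filtration. Put $\cE_t=L^2(t,T;\R^m)$. Functions on a subinterval are always extended by zero. Let $H=L^2_{\F}(0,T;\R^m)$ be the space of square integrable progressive processes, and write
\[
\|u\|_p=\big(E\|u\|_{\cE_0}^p\big)^{1/p},\qquad \|u\|=\|u\|_2 .
\]
In (\ref{pi}) we set $\pi(s,t)=0$ for $t>s$. We denote the left side of (\ref{main}) by $\Theta u$.

\medskip
(H1) The coefficients are Borel functions with values in $\R^{m\times m}$. The process $R$ is progressive. The kernels $B_j(t,s)$, $C_j(t,s)$ are progressive in $s$ and vanish for $t\le s$. For some $k\in L^2(0,T)$ with $k\ge1$, the family
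\[
a(\omega)=\Big(R(t),\ \frac{K(t,s)}{k(|t-s|)},\ \frac{B_j(t,s)}{k(|t-s|)},\ \frac{C_j(t,s)}{k(|t-s|)}\Big)_{t\ne s,\ 1\le j\le d}
\]
is uniformly bounded.
\medskip

We write $|a(\omega)|_\infty$ for the supremum over the time variables and indices. It is measurable for the completed $\sigma$-field. For $r<t$, let $\omega^{r,t}$ be the path obtained from $\omega$ by replacing its increments on $[r,t]$ with those of an independent Brownian motion.

\begin{definition}\label{def:vo}
A bounded family $a$ has vanishing oscillation if
\[
\osc(\delta):=\sup_{0<t-r\le\delta}\Big\|E\big[\,|a(\omega)-a(\omega^{r,t})|_\infty\,\big|\,\F_r\big]\Big\|_{L^\infty}\longrightarrow0\qquad\text{as }\delta\downarrow0 .
\]
\end{definition}

(H2) The family $a$ in (H1) has vanishing oscillation.

\begin{remark}\label{rem:vo}\rm
No continuity in time is required, and deterministic coefficients satisfy (H2). Families that are uniformly continuous in $\omega$, uniformly in time, also satisfy it, because $\sup|\omega-\omega^{r,t}|$ is independent of $\F_r$ and of order $\sqrt{t-r}$. The same holds for uniformly continuous functionals of the path of a diffusion $\xi$ with Lipschitz drift and bounded Lipschitz volatility. Indeed, Gronwall's lemma gives $E_r\sup|\xi(\omega)-\xi(\omega^{r,t})|^2\le N(t-r)$.
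\end{remark}

Define $b_j(r),c_j(r):\R^m\to\cE_r$ by $b_j(r)x=B_j(\cdot,r)x$ and $c_j(r)x=C_j(\cdot,r)x$. These maps are $\F_r$-measurable and uniformly bounded. Let $\cK u$ be the second term of (\ref{main}). Then
\[
\Theta=R+\cK+\cI_B+\cI_C^*,\qquad
\cI_Bu=\sum_j\int_0^Tb_j(r)u(r)\,dW_j(r),
\]
where the integral is $\cE_0$-valued. Indeed, It\^o's isometry gives $(\cI_C^*u)(r)=\sum_jc_j(r)^*\pi_j(\cdot,r)$. The adjoint $\Theta^*$ has the same form, with coefficients $R^\top$, $K(s,t)^\top$, $C$, $B$, so it inherits (H1) and (H2).

Below, $N\ge1$ denotes constants that may depend on $m,d,T,k$ and the bound in (H1). Let $\kappa(\delta)$ be the supremum of $\|k\|_{L^2(I)}$ over intervals $I$ of length at most $\delta\le T$. Then $\sqrt\delta\le\kappa(\delta)$ and $\kappa(0+)=0$. For such intervals, It\^o's isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{small}
\|1_I\cI_B\|+\|\cI_C^*1_I\|+\|1_I\cK\|+\|\cK1_I\|\le N\kappa(\delta).
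\end{equation}

\begin{lemma}\label{lem:Lp}
Consider coefficient families that satisfy (H1) with a common $k$ and a common bound.

(a) For $2\le p<\infty$ we have $\|\Theta u\|_p\le N_p\|u\|_p$.

(b) Let $2<p<\infty$, $1/p+1/q=1/2$ and $\rho=|a-\tilde a|_\infty$. Then
$\|(\Theta-\tilde\Theta)u\|_2\le N_p\|\rho\|_{L^q}\|u\|_p$.

(c) If $a_n\to a$ in measure, then the corresponding operators and their adjoints converge strongly.
\end{lemma}

\begin{proof}
We use Stein's inequality \cite{St}: the adapted projection $v\mapsto(E_tv(t))_t$ is bounded on $L^p(\Omega;\cE_0)$ for $1<p<\infty$. Combined with pathwise bounds for $R$ and $K$, and with the Burkholder--Davis--Gundy inequality in $\cE_0$, it gives
\[
\|Ru\|_p+\|\cK u\|_p+\|\cI_Bu\|_p+\|\cI_Cu\|_p\le N_p\big\|\,|a|_\infty\|u\|_{\cE_0}\big\|_{L^p},\qquad1<p<\infty .
\]
Duality and Stein's inequality then bound $\cI_C^*$, which proves (a).

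For (b), apply the display to $a-\tilde a$ and use H\"older's inequality. For the adjoint term, the conjugate exponent satisfies $1/p'=1/q+1/2$, so
\[
|\langle\cI^*_{C-\tilde C}u,w\rangle|\le\|u\|_p\|\cI_{C-\tilde C}w\|_{p'}\le N_p\|u\|_p\|\rho\|_{L^q}\|w\|_2 .
\]

For (c), note that $\|K_n-K\|_{L^2([0,T]^2)}$, $\|b_{n,j}(r)-b_j(r)\|$ and $\|c_{n,j}(r)-c_j(r)\|$ tend to zero boundedly in measure. Apply dominated convergence to each of the four terms.
\end{proof}

For a bounded operator $A$ between Hilbert spaces, let $\mu(A)$ be the infimum of $\liminf\|Au_n\|$ over weakly null sequences of unit vectors. Thus $\mu(A)^2$ is the bottom of the essential spectrum of $A^*A$. The operator is semi-Fredholm if it has closed range and one of $\ker A$, $\ker A^*$ is finite dimensional. Its index is then $\ind A=\dim\ker A-\dim\ker A^*$. The following facts are standard; see \cite[Chapter IV, \S5]{K}.

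\begin{proposition}\label{prop:F}
We have $\mu(A)>0$ if and only if $A$ has closed range and finite dimensional kernel. Moreover, $|\mu(A)-\mu(A')|\le\|A-A'\|$ and $\mu(A\oplus A')=\min(\mu(A),\mu(A'))$. The semi-Fredholm operators form an open set on which the index is locally constant. In particular, $\|A-A'\|<\mu(A)$ implies $\ind A'=\ind A$. Finite rank perturbations change neither $\mu$ nor the index.
\end{proposition}

\section{BSFVIEs in Hilbert spaces}

For $t<T$, let $H_t$ be the space of square integrable $\R^m$-valued processes on $[t,T]$ adapted to the increments of $W$ after $t$. It contains $\cE_t$, and $L^2_\F(t,T;\R^m)=L^2(\F_t;H_t)$. Freezing the path on $[0,t]$ in the coefficients defines an equation of the form (\ref{main}) on $[t,T]$. We denote its operator on $H_t$ by $\Theta_t=\Theta_t(\omega)$. By Fubini's theorem, the compression of $\Theta$ to $L^2(\F_t;H_t)$ is multiplication by $\Theta_t$. Clearly $\Theta_0=\Theta$.

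We write $A^{(d)}$ for the direct sum of $d$ copies of $A$, and put $b(t)=(b_j(t))_j$ and $c(t)=(c_j(t))_j$. We regard $b(t)$ and $c(t)$ as maps $\R^m\to H_t^d$.

\begin{definition}
The symbol of $\Theta$ is the $\F_t$-measurable operator
\[
\cL_t=\begin{pmatrix}R(t)&c(t)^*\\ b(t)&\Theta_t^{(d)}\end{pmatrix}\qquad\text{on }\R^m\oplus H_t^d .
\]
\end{definition}

Since the border has finite rank,
\begin{equation}\label{border}
\mu(\cL_t)=\mu(\Theta_t),\qquad\text{and}\qquad\ind\cL_t=d\,\ind\Theta_t\quad\text{if }\mu(\Theta_t)>0 .
\end{equation}
When $\Theta_t$ is invertible, $\cL_t$ is invertible exactly when the matrix $R(t)-\sum_jc_j(t)^*\Theta_t^{-1}b_j(t)$ is. This matrix plays the role of $R+D^\top PD$ in Riccati theory. The symbol remains meaningful when $\Theta_t$ is singular.

The first lemma turns a lower bound on $\Theta$ modulo finitely many dimensions into a true lower bound on the symbol.

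\begin{lemma}\label{lem:symbol}
Let (H1) hold. For almost every $t$, almost surely, $\|\cL_tz\|\ge\mu(\Theta)\|z\|$ for all $z\in\R^m\oplus H_t^d$.
\end{lemma}

\begin{proof}
By Lebesgue's differentiation theorem, almost every $t$ satisfies
\begin{equation}\label{leb}
\frac1h\int_t^{t+h}E\big[|R(r)-R(t)|^2+\|b(r)-b(t)\|^2+\|c(r)-c(t)\|^2\big]dr\to0\qquad(h\downarrow0).
\end{equation}
Fix such a $t$. Take $F\in\F_t$, $x\in\R^m$, a time $t'\in(t,T)$, and bounded $v_1,\dots,v_d\in H_{t'}\subset H_t$. For $h<t'-t$ put $I=(t,t+h)$ and $\xi_j=h^{-1/2}(W_j(t+h)-W_j(t))$. Define
\[
u_h=u'+u'',\qquad u'=1_Fh^{-1/2}1_I\,x,\qquad u''=1_F\sum_j\xi_jv_j .
\]
The variables $\xi_j$ and $\xi_i\xi_j-\delta_{ij}$ are bounded in $L^2$ and lie in the range of $E_{t+h}-E_t$. Hence they tend weakly to zero as $h\downarrow0$. It follows that $u_h\to0$ weakly. By independence, $\|u_h\|^2=P(F)\|(x,v)\|^2$.

Write $\approx$ for equality up to terms that tend to zero in $L^2(\Omega\times[0,T])$. By (\ref{small}) and (\ref{leb}),
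\[
\Theta u'\approx1_F\Big(h^{-1/2}1_IR(t)x+\sum_j\xi_jb_j(t)x\Big).
\]

We next compute $\Theta u''$. On processes that vanish before $t'$, both $R$ and $\cI_B$ commute with the factor $1_F\xi_j$. The $j$th martingale integrand of $u''(s)$ is zero before $t$, and equals $1_Fh^{-1/2}Ev_j(s)$ on $I$. After $t+h$ it is the sum over $i$ of $1_F\xi_i$ times the $j$th integrand of $v_i(s)$. Therefore
\[
\cI_C^*u''\approx1_F\Big(h^{-1/2}1_I\,c(t)^*v+\sum_j\xi_j\,\cI_C^*v_j\Big).
\]
Finally, $(\cK u'')(r)=\sum_jE_r[1_F\xi_j\zeta_j(r)]$, where $\zeta_j(r)=\int_0^TK(r,s)v_j(s)\,ds$ is bounded. For $r>t+h$ the factor $1_F\xi_j$ comes out of $E_r$. The interval $I$ contributes $O(\sqrt h)$ in norm. The contribution of $r<t$ tends to zero, because
\[
|E_t[\xi_j\zeta_j(r)]|^2\le E_t|(E_{t+h}-E_t)\zeta_j(r)|^2 .
\]

Adding these terms and putting $(y,w)=\cL_t(x,v)$, we obtain
\[
\Theta u_h\approx1_F\Big(h^{-1/2}1_I\,y+\sum_j\xi_jw_j\Big).
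\]
By Lemma \ref{lem:Lp}(a), $\|w_j\|_4<\infty$. Hence $\xi_j1_Iw_j\approx0$ and $\langle w_i,w_j\rangle_{\cE_0}\in L^2(\Omega)$. The weak convergence $\xi_i\xi_j\to\delta_{ij}$ now gives $\|\Theta u_h\|^2\to E[1_F\|\cL_t(x,v)\|^2]$. Thus
\[
E\big[1_F\|\cL_t(x,v)\|^2\big]\ge\mu(\Theta)^2P(F)\|(x,v)\|^2 .
\]
Since $F$ is arbitrary, the desired inequality holds almost surely for this $(x,v)$. By martingale convergence, $\bigcup_{t'>t}H_{t'}$ is dense in $H_t$. We conclude by letting $(x,v)$ run through a countable dense set.
\end{proof}

Fix $\gamma\in(0,1]$. We call $t$ a \emph{$\gamma$-regular time} if $t=T$, or if $t<T$ and $\cL_t$ is almost surely invertible with $\|\cL_t^{-1}\|\le1/\gamma$. In the latter case put
\[
\cX=\R^m\oplus\cE_t^d,\qquad\Lambda=\text{the compression of }\cL_t^{-1}\text{ to }\cX .
\]
For $r\le t$ let $\Lambda_r=E_r\Lambda$. It is defined vector by vector, by integrating out the increments on $[r,t]$. From now on the constants $N$ may also depend on $\gamma$, but not on $t$ or $\omega$.

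\begin{lemma}\label{lem:osc}
Let (H1) hold. There are $N$ and $\alpha>0$ such that, for every $\gamma$-regular $t<T$ and every $r<t$,
\[
E_r\|\Lambda-\Lambda_r\|\le N\osc(t-r)^\alpha\qquad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Freeze the past. The space $\R^m\oplus H_t^d$ is the range of an orthogonal projection $\mathcal P$ on the square integrable $\cX$-valued functions of the future increments. By Stein's inequality, $\mathcal P$ is also bounded on $L^4$. By Lemma \ref{lem:Lp}(a), $\cL_t$ and $\cL_t^*$ have norm at most some $N_0\geq 2$ for both $p=2$ and $p=4$. Put
\[
U=(I-N_0^{-2}\cL_t^*\cL_t)\mathcal P .
\]
Its norm is at most $1-\gamma^2/N_0^2$ on $L^2$, and at most $N$ on $L^4$. Apply the Riesz--Thorin theorem to the complexification. It gives $p\in(2,4)$ and $\theta<1$, depending only on these bounds, such that $U$ has norm at most $\theta$ on $L^p$. Since $\cL_t^{-1}=N_0^{-2}\sum_{n\ge0}U^n\cL_t^*$, we get
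\[
\|\cL_t^{-1}z\|_p\le N\|z\|_p=N\|z\|_{\cX},\qquad z\in\cX .
\]
The series also shows that $\Lambda z$ is measurable in $\omega$.

For two pasts $\omega,\tilde\omega$ we have
\[
\cL_t(\omega)^{-1}-\cL_t(\tilde\omega)^{-1}=\cL_t(\omega)^{-1}\big(\cL_t(\tilde\omega)-\cL_t(\omega)\big)\cL_t(\tilde\omega)^{-1}.
\]
Continue both pasts with the same future increments, and let $\rho$ be the $|\cdot|_\infty$-distance between the two coefficient families. The differences of the border entries are at most $N\rho$. Since $\rho$ is bounded, Lemma \ref{lem:Lp}(b) gives
\[
\|\Lambda(\omega)-\Lambda(\tilde\omega)\|\le N\|\rho\|_{L^q}\le N(E\rho)^{1/q},
\]
with integration over the future increments only. Now take $\tilde\omega=\omega^{r,t}$. Then $\Lambda_r(\omega)$ is the average of $\Lambda(\tilde\omega)$ over the resampled increments. Jensen's inequality gives the assertion with $\alpha=1/q$.
\end{proof}

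\section{The Fredholm alternative via the symbol}

We need two more lemmas. The first says that multiplication by an operator of small oscillation acts almost diagonally on martingale integrands. It is essential that its constant does not depend on the dimension.

\begin{lemma}\label{lem:mult}
Let $\cX$ be a separable Hilbert space. Let $\Lambda$ be a uniformly bounded random operator on $\cX$ such that $\Lambda z$ is $\F_t$-measurable for each $z$, and put $\Lambda_r=E_r\Lambda$. Suppose $E_r\|\Lambda-\Lambda_r\|\le\eta$ for all rational $r\in[s,t]$. Let $X=X_s+\sum_j\int_s^tZ_j\,dW_j$ and $X'=X'_s+\sum_j\int_s^tZ'_j\,dW_j$ be the martingale representations of two elements of $L^2(\F_t;\cX)$. Then
\[
\Big|E\langle\Lambda X,X'\rangle-E\langle\Lambda_sX_s,X'_s\rangle-\sum_jE\int_s^t\langle\Lambda_rZ_j(r),Z'_j(r)\rangle\,dr\Big|\le48\,\eta\,\|X\|\,\|X'\| .
\]
\end{lemma}

\begin{proof}
Compressing $\Lambda$ to a subspace does not increase $\eta$. By density we may therefore assume $\dim\cX<\infty$. Put $X_r=E_rX$, $X'_r=E_rX'$, and
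\[
M_r=X_rX_r'^{\top}-X_sX_s'^{\top}-\sum_j\int_s^rZ_j(\tau)Z_j'(\tau)^{\top}d\tau .
\]
This is a continuous matrix martingale with $M_s=0$. The quantity to be estimated is $E\operatorname{tr}(\Lambda M_t)$. Let $|\cdot|_1$ be the trace norm and $\bar M=\sup_r|M_r|_1$. Doob's inequality gives $E\bar M\le6\|X\|\|X'\|$.

For $n\in\mathbb Z$ let $\tau_n=\inf\{r\ge s:|M_r|_1\ge2^n\}\wedge t$. Let $\sigma$ be $\tau_n$ rounded up to a finite grid consisting of rationals and $t$, and put $D=M_{\tau_{n+1}}-M_{\tau_{n+1}\wedge\sigma}$. Then $E[D|\F_\sigma]=0$ and $|D|_1\le2^{n+2}1_{\{\tau_n<t\}}$. Since $\{\tau_n<t\}\in\F_\sigma$,
\[
|E\operatorname{tr}(\Lambda D)|=|E\operatorname{tr}((\Lambda-\Lambda_\sigma)D)|\le2^{n+2}\eta\,P(\tau_n<t).
\]
Refining the grid gives the same bound for $M_{\tau_{n+1}}-M_{\tau_n}$. We have $\sum_n2^n1_{\{\tau_n<t\}}\le2\bar M$, so these differences sum to $M_t$ in $L^1$. Hence $|E\operatorname{tr}(\Lambda M_t)|\le8\eta E\bar M$.
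\end{proof}

\begin{lemma}\label{lem:step}
Let (H1) and (H2) hold, and let $\gamma\in(0,1]$. There are $\delta,\gamma'>0$ with the following property. For each $\gamma$-regular time $t$ there is a bounded progressive process $\Sigma$ of square matrices such that, for every $s\ge0$ with $0<t-s\le\delta$:

(a) if $\mu(\Theta_s)\ge\gamma$ almost surely, then the least singular value of $\Sigma$ is at least $\gamma'$ almost everywhere on $(s,t)\times\Omega$;

(b) if this bound on $\Sigma$ holds, then $\Theta_s$ is almost surely Fredholm of index zero.
\end{lemma}

\begin{proof}
Freeze the past up to $s$. Everything below holds for almost every such past. Let $\F^s_t$ be generated by the increments on $[s,t]$.

\emph{Step 1: splitting at $t$.} Write $H_s=\cU\oplus\mathcal V$, where $\cU$ consists of the processes supported in $(s,t)$ and $\mathcal V=L^2(\F_t^s;H_t)$. Put $\tilde b_j(r)=1_{(t,T)}b_j(r)$ and $\mathcal Bu=\sum_j\int_s^t\tilde b_j(r)u(r)\,dW_j(r)$. Define $\tilde c_j$ and $\mathcal C$ in the same way. By (\ref{small}),
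\begin{equation}\label{err1}
\|\Theta_s-\Theta^\circ\|\le N\kappa(\delta),\qquad\Theta^\circ=\begin{pmatrix}R&\mathcal C^*\\ \mathcal B&\Theta_t\end{pmatrix}.
\end{equation}
If $t=T$, then $\Theta^\circ=R$. In that case take $\cS=\Sigma=R$, omit $\Sigma_0$, and go to Step 4.

\emph{Step 2: eliminating the future.} Let $\mathcal Z=L^2(\F_t^s;\R^m)$. On $\cU^d\oplus\mathcal Z\oplus\mathcal Z\oplus\mathcal V^d$ consider
\[
\Xi=\begin{pmatrix}
R^{(d)}&0&0&\mathcal C^{(d)*}\\
0&0&I&0\\
0&I&R(t)&c(t)^*\\
\mathcal B^{(d)}&0&b(t)&\Theta_t^{(d)}
\end{pmatrix}.
\]
Use the second row to clear $R(t)$ and $b(t)$, and the second column to clear $c(t)^*$. This turns $\Xi$ into the direct sum of $\Theta^{\circ(d)}$ and a unitary operator.

On the other hand, the lower right $2\times2$ block of $\Xi$ is multiplication by $\cL_t$, which is invertible. Block elimination therefore turns $\Xi$ into $\cS\oplus\cL_t$. The Schur complement $\cS$ acts on $\cU^d\oplus\mathcal Z$ and equals
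\[
\cS=\begin{pmatrix}R^{(d)}&0\\0&0\end{pmatrix}-J_C^*\Lambda J_B,\qquad
J_B(u,z)=(z,\mathcal B^{(d)}u),\quad J_C(u,z)=(z,\mathcal C^{(d)}u).
\]
Only the compression $\Lambda$ of $\cL_t^{-1}$ appears, because $J_B$ and $J_C$ take values in $L^2(\F^s_t;\cX)$. The row and column operations, the operator $\cL_t$, and all their inverses have norms at most $N$. Hence, for a constant $N_1\geq1$,
\begin{equation}\label{equiv}
N_1^{-1}\big(\mu(\cS)\wedge1\big)\le\mu(\Theta^\circ)\wedge1\le N_1\big(\mu(\cS)\wedge1\big).
\end{equation}
When these numbers are positive, we also have $\ind\cS=d\,\ind\Theta^\circ$.

\emph{Step 3: reduction to a matrix.} The representation $z=z_0+\sum_j\int_s^t\zeta_j\,dW_j$ identifies $\mathcal Z$ with $\R^m\oplus\cU^d$. Thus $\cS$ acts on $\R^m\oplus\cU^{2d}$. The variable $J_B(u,z)$ has mean $(z_0,0)$, and its $j$th integrand is
\[
\beta_j(r)\big(u(r),\zeta(r)\big):=\big(\zeta_j(r),\ \tilde b_j(r)^{(d)}u(r)\big)\in\cX .
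\]
Define $\beta_j'(r)$ in the same way from $\tilde c_j(r)$, and set
\[
\Sigma(r)=\begin{pmatrix}R(r)^{(d)}&0\\0&0\end{pmatrix}-\sum_j\beta'_j(r)^*\Lambda_r\beta_j(r).
\]
This is a bounded progressive $2md\times2md$ matrix, and it does not depend on $s$. Let $-\Sigma_0$ be the compression of $\Lambda_s$ to $\R^m$. For almost every frozen past, the bound of Lemma \ref{lem:osc} holds at all rational $r\in[s,t]$. Lemma \ref{lem:mult}, applied to $X=J_B(u,z)$ and $X'=J_C(u',z')$, gives
\begin{equation}\label{err2}
\|\cS-\Sigma_0\oplus\Sigma\|\le N\osc(\delta)^\alpha .
\end{equation}

\emph{Step 4: the index.} For the multiplication operator $\Sigma$, the number $\mu(\Sigma)$ is the essential infimum of its least singular value. Indeed, multiplying a process by Rademacher functions of time produces a weakly null sequence, and changes neither its norm nor that of its image. Since the matrices are square, $\mu(\Sigma)>0$ implies that $\Sigma$ is invertible. In that case $\Sigma_0\oplus\Sigma$ is Fredholm of index zero.

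Put $\gamma'=\gamma/(4N_1)$. By (H2), we may choose $\delta$ so that the errors in (\ref{err1}) and (\ref{err2}) are less than $\gamma'/(2N_1)$.

If $\mu(\Theta_s)\ge\gamma$, then (\ref{err1})--(\ref{err2}) give successively $\mu(\Theta^\circ)\ge\gamma/2$, $\mu(\cS)\ge2\gamma'$ and $\mu(\Sigma)\ge\gamma'$. With Fubini's theorem, this proves (a).

Conversely, let $\mu(\Sigma)\ge\gamma'$. By (\ref{err2}) and Proposition \ref{prop:F}, $\cS$ has index zero and $\mu(\cS)\ge\gamma'/2$. By Step 2, $\Theta^\circ$ has index zero and $\mu(\Theta^\circ)\ge\gamma'/(2N_1)$. By (\ref{err1}), $\Theta_s$ has index zero. This proves (b).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let (H1) and (H2) hold. The following are equivalent.

(i) $\Theta$ has closed range and finite dimensional kernel.

(ii) The range of $\Theta$ has finite codimension in $H$.

(iii) $\Theta$ is Fredholm of index zero.

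(iv) For some $\gamma>0$ and almost every $t$, almost surely, $\|\cL_tz\|\ge\gamma\|z\|$ for all $z$.

\noindent In particular, (\ref{main}) has a solution in $H$ for every $f\in H$ if and only if there is a constant $N$ with $\|u\|\le N\|\Theta u\|$ for all $u\in H$. The solution is then unique.
\end{theorem}

\begin{proof}
Lemma \ref{lem:symbol} shows that (i) implies (iv).

Assume (iv), with $\gamma\le1$, and let $\mathcal G\subset(0,T)$ be the set of full measure on which it holds. By (\ref{border}), $\mu(\Theta_s)\ge\gamma$ almost surely for every $s\in\mathcal G$. Suppose that $t$ is $\gamma$-regular and $s\in\mathcal G\cap[t-\delta,t)$. By Lemma \ref{lem:step}, $\Theta_s$ has index zero, and hence so does $\cL_s$. But $\cL_s$ is bounded below by $\gamma$. It is therefore invertible, and $s$ is $\gamma$-regular with the same constant $\gamma$.

Starting from $T$, we reach a $\gamma$-regular time $t\in(0,\delta]$ in finitely many steps. Apply Lemma \ref{lem:step}(a) at this $t$ along a sequence $s\downarrow0$ in $\mathcal G$. Since $\Sigma$ does not depend on $s$, its lower bound holds almost everywhere on $(0,t)\times\Omega$. Lemma \ref{lem:step}(b) with $s=0$ gives (iii).

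Clearly (iii) implies (i) and (ii). If (ii) holds, then $\Theta^*$ satisfies (i). Hence $\Theta^*$ satisfies (iii), and so does $\Theta$. The last assertion follows, since a Fredholm operator of index zero is injective exactly when it is surjective.
\end{proof}

Equations arising from games also contain terminal values. By a \emph{terminal map} we mean
\[
\Gamma u=\int_0^Tg_0(s)u(s)\,ds+\sum_j\int_0^Tg_j(s)u(s)\,dW_j(s),
\]
where $g_0,\dots,g_d$ are bounded progressive matrices of vanishing oscillation. Let $\mathfrak A$ be the norm closure of the finite sums of products of operators of the following two kinds:
\begin{itemize}
\item operators of the form $\Theta$ that satisfy (H1) and (H2), with rectangular matrices allowed;
\item operators $\Gamma_1^*G\Gamma_2$, where $\Gamma_1,\Gamma_2$ are terminal maps and $G$ is a bounded random matrix of vanishing oscillation.
\end{itemize}
The class $\mathfrak A$ is closed under adjoints and under forming block matrices.

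\begin{theorem}\label{thm:alg}
Every semi-Fredholm operator $A:H\to H$ in $\mathfrak A$ has index zero.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:F}, we may assume that $A$ is a finite sum of products. Extend the Brownian motion to $[0,T+1]$, and extend $A$ by the identity on processes supported in $(T,T+1]$. This does not change the kernel or cokernel. On the longer interval, $\tilde\Gamma u=1_{(T,T+1]}\Gamma u$ is of the first kind, and
\[
\Gamma_1^*G\Gamma_2=\tilde\Gamma_1^*\,(1_{(T,T+1]}G)\,\tilde\Gamma_2 .
\]
So the extension is a sum of products of operators of the first kind. We now use Higman's linearization:
\[
\begin{pmatrix}A_0&-A_1\\A_2&I\end{pmatrix}=
\begin{pmatrix}I&-A_1\\0&I\end{pmatrix}
\begin{pmatrix}A_0+A_1A_2&0\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\A_2&I\end{pmatrix}.
\]
This replaces a longest product $A_1A_2$ by two shorter ones, and preserves the semi-Fredholm property and the index. After finitely many steps we obtain one square operator of the first kind. Theorem \ref{thm:main} applies to it.
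\end{proof}

\section{Stochastic integral games and coupled FBSVIEs}

\subsection{Linear systems and games}

By a \emph{Volterra operator} we mean $\cK+\cI_B$, possibly rectangular, where (H1) and (H2) hold and $K(t,s)$ is progressive in $s$ and vanishes for $s>t$. In the equivalent norm $\|e^{-\beta t}u\|$, a square Volterra operator $\mathcal A$ has norm at most $N\|e^{-\beta t}k\|_{L^2}$, which is less than $1$ for large $\beta$. Hence $(I-\mathcal A)^{-1}=\sum_n\mathcal A^n\in\mathfrak A$.

By Lemmas 4.1 and 4.2 of \cite{WS}, the FBSVIE (32) of that paper has the form
\begin{equation}\label{fbsvie}
\left\{\begin{array}{l}
X=f_1+\mathcal A_1X+\mathcal B_1\lambda,\\[2pt]
Y=f_2+QX+S_1\lambda+\Delta_2^*G(\Delta_1X+\Gamma_1\lambda)+\mathcal A_2^*Y,\\[2pt]
\lambda=f_3+S_2X+\Gamma_2^*G(\Delta_1X+\Gamma_1\lambda)+\mathcal B_2^*Y .
\end{array}\right.
\end{equation}
Here $\Delta_1X+\Gamma_1\lambda$ is $X(T)$, up to a free term absorbed in $f_2$ and $f_3$. We take $\mathcal A_i,\mathcal B_i$ to be arbitrary Volterra operators and $\Delta_i,\Gamma_i$ to be arbitrary terminal maps. The matrices $Q,S_i$ are progressive.

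We also consider a game with finitely many players and controls $u=(u_i)$. Its state is
\[
X=\varphi+\mathcal A_1X+\mathcal B_1u,\qquad X(T)=\varphi_T+\Delta_1X+\Gamma_1u,
\]
where $\varphi$ and $\varphi_T$ are fixed square integrable data and $\varphi$ is progressive. Given progressive weights $Q_i$ and square integrable progressive $\ell_i$, player $i$ minimizes
\[
J_i(u)=E\int_0^T\big\langle Q_i(t)(X,u),(X,u)\big\rangle dt+E\langle G_iX(T),X(T)\rangle-2\langle\ell_i,u_i\rangle .
\]

\begin{theorem}\label{thm:game}
In this setting, let $Q,S_i,G,Q_i,G_i$ be bounded and of vanishing oscillation.

(a) System (\ref{fbsvie}) is solvable for all square integrable progressive $f=(f_1,f_2,f_3)$ if and only if its solutions satisfy an estimate $\|(X,Y,\lambda)\|\le N\|f\|$. The solution is then unique.

(b) The set of $\ell=(\ell_i)$ for which the game has an open-loop Nash equilibrium is empty or affine. If it is affine of finite codimension $n$, then for each such $\ell$ the equilibria form an affine space of dimension $n$. In particular, existence for all $\ell$ implies uniqueness.
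\end{theorem}

\begin{proof}
The operator of (\ref{fbsvie}) lies in $\mathfrak A$, so (a) follows from Theorem \ref{thm:alg}.

For (b), eliminate $X$. The quadratic part of $J_i$ is then $\langle A^iu,u\rangle$ for a self-adjoint $A^i\in\mathfrak A$. If some $J_i$ is not convex in $u_i$, there is no equilibrium for any $\ell$. Otherwise the equilibria are exactly the solutions of the first order conditions $Au=\ell-\ell^0$. Here the $i$th block row of $A\in\mathfrak A$ is that of $A^i$, and $\ell^0$ does not depend on $\ell$. Apply Theorem \ref{thm:alg} to $A$.
\end{proof}

For zero-sum games, (b) also follows from self-adjointness after a change of sign. No such argument is available for general games.

\subsection{A sufficient condition for solvability of nonlinear equations}

For coefficients that depend on time variables, on $\omega$, and on a finite dimensional argument $y$, we use the following assumption.

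\medskip
(H3) Each coefficient is Borel and is continuously differentiable in $y$. The derivative is bounded. For every ball $O$, it is uniformly continuous in $(\omega,y)\in\Omega\times O$, uniformly in the time variables.
\medskip

For deterministic coefficients it is enough that the derivative be bounded and jointly continuous.

\begin{lemma}\label{lem:ek}
Let $\Phi$ be a continuous, G\^ateaux differentiable map between Hilbert spaces, with $\|\Phi(u)-\Phi(v)\|\ge\gamma\|u-v\|$ for some $\gamma>0$. Suppose that $u\mapsto\Phi'(u)^*w$ is continuous for each $w$, and that $\Phi'(u)$ is surjective for a dense set of $u$. Then $\Phi$ is bijective.
\end{lemma}

\begin{proof}
Every $\Phi'(u)$ is bounded below by $\gamma$. On the dense set it is therefore invertible, and $\|\Phi'(u)^*w\|\ge\gamma\|w\|$ there. By continuity, this inequality holds for every $u$.

Given $f$, put $\psi(u)=\|\Phi(u)-f\|$. Ekeland's variational principle provides $u$ such that $\psi(v)\ge\psi(u)-\frac\gamma2\|v-u\|$ for all $v$. If $w=\Phi(u)-f$ were nonzero, differentiation would give $\|\Phi'(u)^*w\|\le\frac\gamma2\|w\|$. Hence $\Phi(u)=f$.
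\end{proof}

We call $\phi(W(t_1),\dots,W(t_n))$ a \emph{smooth variable} if $\phi\in C_b^\infty$. Such variables are dense in $L^2$. Their conditional expectations and, by Clark's formula, their martingale integrands are bounded and Lipschitz in $\omega$, uniformly in time. A \emph{smooth step process} is an adapted step process whose values are smooth variables.

Consider first the nonlinear BSFVIE $\Phi(u)=f$, where
\begin{equation}\label{nl}
\begin{split}
\Phi(u)(t)=F_0(t,u(t))&+E_t\int_0^Tk(|t-s|)\,F\big(t,s,u(t),u(s),\pi(s,t)\big)\,ds\\
&+\sum_j\int_0^tk(t-s)\,F_j(t,s,u(s))\,dW_j(s).
\end{split}
\end{equation}
Here $k$ is as in (H1), $F_0$ is progressive in $t$, and $F_1,\dots,F_d$ are progressive in $s$. All coefficients are $\R^m$-valued and are normalized to vanish at $y=0$. With $u=(X,Y)$, this includes coupled FBSVIEs in the sense of M-solutions whose generator depends on $Z(s,t)$ but not on $Z(t,s)$, $s>t$.

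\begin{theorem}\label{thm:nl}
Let (H3) hold for (\ref{nl}). Suppose that $\|u-v\|\le N\|\Phi(u)-\Phi(v)\|$ for some $N$ and all $u,v\in H$. Then $\Phi(u)=f$ has a unique solution in $H$ for every $f\in H$.
\end{theorem}

\begin{proof}
The formal derivative at $u$ has the form $\Theta$, with
\[
R(t)=\partial_yF_0+E_t\int_0^Tk\,\partial_{u(t)}F\,ds,\qquad K=k\,\partial_{u(s)}F,
\]
\[
B_j=k\,\partial_yF_j,\qquad C_j(s,t)^\top=k\,E_t\partial_{\pi_j}F\quad(s>t).
\]
These coefficients satisfy (H1) uniformly in $u$, and depend continuously on $u$ in measure. The difference $\Phi(u+v)-\Phi(u)$ is obtained by applying to $v$ the operator whose coefficients are averaged along the segment from $u$ to $u+v$. By Lemma \ref{lem:Lp}(a) and (c), $\Phi$ is Lipschitz and G\^ateaux differentiable, and $\Phi'(u)^*$ is strongly continuous in $u$.

Let $u$ be a smooth step process. By (H3), the derivatives evaluated along $u$ are uniformly continuous in $\omega$. Integrating out future increments preserves this property. Thus $\Phi'(u)$ satisfies (H2). It is bounded below, so it is surjective by Theorem \ref{thm:main}. Lemma \ref{lem:ek} completes the proof.
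\end{proof}

Next consider the fully coupled FBSDE, with $X\in\R^n$, $Y\in\R^l$ and $Z\in\R^{l\times d}$,
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX=[b(t,X,Y,Z)+b^0]\,dt+[\sigma(t,X,Y,Z)+\sigma^0]\,dW,\qquad X(0)=x,\\[2pt]
dY=-[g(t,X,Y,Z)+g^0]\,dt+Z\,dW,\qquad Y(T)=h(X(T))+\xi .
\end{array}\right.
\end{equation}
The coefficients $b,\sigma,g$ are progressive, and all four coefficients are square integrable at the origin. The point $x$ is fixed. The \emph{data} are square integrable progressive processes $b^0,\sigma^0,g^0$ and a variable $\xi\in L^2(\F_T;\R^l)$. Solutions are required to satisfy $E[\sup|X|^2+\sup|Y|^2+\int_0^T|Z|^2dt]<\infty$.

We say that (\ref{fbsde}) is \emph{stable} if there is $N$ such that any two solutions, for any two sets of data, satisfy
\begin{equation}\label{stab}
E\Big[\sup|\hat X|^2+\sup|\hat Y|^2+\int_0^T|\hat Z|^2dt\Big]\le NE\Big[|\hat\xi|^2+\int_0^T\big(|\hat b^0|^2+|\hat\sigma^0|^2+|\hat g^0|^2\big)dt\Big].
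\end{equation}
Hats denote differences.

\begin{theorem}\label{thm:fbsde}
Let $b,\sigma,g,h$ satisfy (H3). If (\ref{fbsde}) is stable, then it has a unique solution for all data.
\end{theorem}

\begin{proof}
Take $m=(n+l)(d+1)$. To $v=(y_0,\alpha,\beta,\chi,Z)\in\R^l\oplus H$ associate
\[
X=x+\int_0^\cdot\alpha\,dt+\int_0^\cdot\beta\,dW,\qquad Y=y_0-\int_0^\cdot\chi\,dt+\int_0^\cdot Z\,dW .
\]
Let $\Phi(v)=(\alpha-b,\ \beta-\sigma,\ \chi-g,\ Y(T)-h(X(T)))$, with the coefficients evaluated along $(X,Y,Z)$. These are the data for which $(X,Y,Z)$ solves (\ref{fbsde}). Replace the last component by its mean and its martingale integrand. Then $\Phi$ maps $\R^l\oplus H$ into itself.

By (\ref{stab}) and the Lipschitz property, $\|v-v'\|\le N\|\Phi(v)-\Phi(v')\|$. The map $\Phi$ is Lipschitz. By dominated convergence it is G\^ateaux differentiable, and $\Phi'(v)^*$ is strongly continuous in $v$.

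Let $\alpha,\chi$ be smooth step processes, and let $\beta,Z$ be martingale integrands of smooth variables. Such $v$ are dense. For them, $X,Y,Z$ are bounded and Lipschitz in $\omega$. By (H3), the derivatives of the coefficients along $(X,Y,Z)$ have vanishing oscillation. The map that sends a random variable to its martingale integrand is the adjoint of a terminal map. Hence the $H\to H$ block of $\Phi'(v)$ belongs to $\mathfrak A$, and the other blocks have finite rank.

Since $\Phi'(v)$ is bounded below, its $H\to H$ block is semi-Fredholm. By Theorem \ref{thm:alg}, that block has index zero, and so does $\Phi'(v)$. Thus $\Phi'(v)$ is surjective, and Lemma \ref{lem:ek} applies.
\end{proof}

\begin{remark}\label{rem:conj}\rm
Stability does not imply well-posedness on subintervals. Take $d=1$, $T=3/2$, and the following equation, of the type studied in \cite{Y99}:
\[
dX=(Y+b^0)\,dt+(\sigma^0-Z)\,dW,\qquad dY=-g^0dt+Z\,dW,
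\]
with $X(0)=0$ and $Y(T)=X(T)+\xi$. The process $\eta=(t-\frac12)Y-X$ satisfies
\[
d\eta=-\big[(t-\tfrac12)g^0+b^0\big]dt+\big[(t+\tfrac12)Z-\sigma^0\big]dW,\qquad\eta(T)=\xi .
\]
This determines $\eta$, $Z$ and $Y(0)=-2\eta(0)$ continuously from the data, so the equation is stable. Yet on $[\frac12,\frac32]$ the homogeneous problem has the nonzero solution $(X,Y,Z)=(t-\frac12,1,0)$.
\end{remark}

\subsection{Some further considerations on random coefficients}

We finally show that (H2), and the continuity in $\omega$ required by (H3), cannot be dropped. Let $d=1$ and $t_n=T(1-2^{-n})$ for $n\ge0$. Define
\[
\varepsilon_n=\operatorname{sgn}\big(W(t_{n+1})-W(t_n)\big),\qquad A_n=\{\varepsilon_0=\dots=\varepsilon_{n-1}=1\},\qquad e_n=1_{A_n}\varepsilon_n,
\]
with $A_0=\Omega$. For $i=0,1$, with congruences taken modulo $2$, put
\[
\chi_i=\sum_{n\equiv i}1_{(t_n,t_{n+1}]},\qquad G_i=\sum_{n\equiv i}(-1)^{\lfloor n/2\rfloor}e_n .
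\]
Almost surely, the sequence $(e_n)$ consists of finitely many ones, then one $-1$, then zeros. The signs in $G_i$ alternate, so $|G_i|\le2$. Consider
\begin{equation}\label{ex}
dX_i=6\chi_{1-i}Z_{1-i}\,dW,\quad dY_i=Z_i\,dW,\quad X_i(0)=0,\quad Y_i(T)=G_iX_i(T),\qquad i=0,1,
\end{equation}
with data added as in (\ref{fbsde}).

\begin{theorem}\label{thm:ex}
System (\ref{ex}) is stable, but it has no solution for the data $\xi=(\varepsilon_0,\varepsilon_0)$, $b^0=\sigma^0=g^0=0$. If $G_0$ and $G_1$ are interchanged, it has infinitely many solutions for all data. Moreover, there is an operator $\Theta$ satisfying (H1) that is bounded below and not surjective.
\end{theorem}

\begin{proof}
Let $L_0^2$ be the space of square integrable variables of mean zero. On it define
\[
D_n=E_{t_{n+1}}-E_{t_n},\qquad P_i=\sum_{n\equiv i}D_n,\qquad\Pi=P_0G_0P_1+P_1G_1P_0 .
\]
For a solution of (\ref{ex}), put $x=\int_0^T(\chi_0Z_0+\chi_1Z_1)\,dW$. Up to bounded linear functions of the data, we have $X_i(T)=6P_{1-i}x$ and $x=P_0Y_0(T)+P_1Y_1(T)$. Thus
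\begin{equation}\label{red}
(I-6\Pi)x=f,
\end{equation}
where $f\in L_0^2$ is a bounded linear function of the data. Conversely, a solution $x$ of (\ref{red}) yields a solution of (\ref{ex}), by solving first for $X$ and then for $(Y,Z)$. That solution is bounded in terms of $x$ and the data. The data in the statement give $f=e_0$.

The martingales $E_tG_i$ and $E_tP_{1-i}x$ vary on disjoint sets of times, so their product is a martingale. It follows that
\begin{equation}\label{Pi}
\Pi x=\sum_{n\ge1}(-1)^{\lfloor n/2\rfloor}e_n\sum_{j<n,\ n-j\text{ odd}}D_jx .
\end{equation}
Let $\cM$ be the closed subspace of sums $x=\sum_{n\ge0}x_ne_n$, where $x_n$ is $\F_{t_n}$-measurable and vanishes outside $A_n$. On it, $\|x\|^2=\sum_nEx_n^2$. By (\ref{Pi}), the range of $\Pi$ lies in $\cM$ and is orthogonal to $e_0$.

Let $x\in\cM$. Since $e_j=1$ on $A_n$ for $j<n$, the $n$th coefficient of $\Pi x$ is, up to sign,
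\[
y_n=1_{A_n}\sum_{j<n,\ n-j\text{ odd}}x_j .
\]
With $y_{-1}=y_0=0$, we have $1_{A_{n+1}}x_n=y_{n+1}-1_{A_{n+1}}y_{n-1}$. Also $E[1_{A_{n+1}}x_n^2]=\frac12Ex_n^2$. Summing over $n$ gives $\frac12\|x\|^2\le4\|\Pi x\|^2$, and hence
\begin{equation}\label{exp}
\|6\Pi x\|\ge2\|x\|,\qquad x\in\cM .
\end{equation}

Thus $I-6\Pi$ is bounded below on $\cM$. For general $x\in L_0^2$, the components of $x$ and of $(I-6\Pi)x$ in $\cM^\perp$ coincide. It follows that $I-6\Pi$ is bounded below on all of $L^2_0$, and (\ref{ex}) is stable.

Suppose that $x=e_0+6\Pi x$. Then $x\in\cM$, and orthogonality together with (\ref{exp}) gives $\|x\|^2\ge1+4\|x\|^2$. This is impossible, so there is no solution for the stated data.

Interchanging $G_0$ and $G_1$ replaces $\Pi$ by $\Pi^*$. Since $I-6\Pi$ is bounded below and not surjective, $I-6\Pi^*$ is surjective and not injective. This proves the second assertion.

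Finally, identify $L_0^2$ with $L^2_\F(0,T;\R)$ through $\Gamma u=\int_0^Tu\,dW$. Then $\Pi=\sum_i\chi_i\Gamma^*G_i\Gamma\chi_{1-i}$. The linearization in the proof of Theorem \ref{thm:alg} is purely algebraic. It turns $I-6\Pi$ into an operator on $[0,T+1]$ that satisfies (H1), is bounded below, and is not surjective.
\end{proof}

\end{document}
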